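\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{A Short Proof of the Efficiency of the Control Function Method
in Nonlinear Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear causal effects in Mendelian randomization can be estimated by two-stage
prediction or by the control function method. Wang, Huang and Jia state that the two
estimates coincide for a linear effect, and that the control function estimate is more
efficient for a nonlinear one. We give a three-step proof. The control function
criterion is the two-stage prediction criterion plus a second sum of squares. This
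second term is constant when the effect is linear, and it never involves the first-stage
error. The efficiency comparison then reduces to expanding one matrix product, which
gives the gain exactly. Only second moments are needed, and both limit distributions are
derived along the way. We also determine when the gain is strict, and treat the case in
which two-stage prediction is not identified.
\end{abstract}

\section{Introduction}
Mendelian randomization (MR) treats inherited genetic variants as instrumental variables
(IVs), so that the effect of an exposure can be estimated despite unmeasured confounding
\cite{lawlor}. For a linear effect, the standard tool is two-stage least squares (2SLS).
For a nonlinear effect, one option is to run a linear analysis within strata
\cite{staley}. Two others use the whole sample. The two-stage prediction method replaces
each function of the exposure by its first-stage fitted value. The control function
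method keeps these functions and adds the first-stage residual as a regressor
\cite{terza,wooldridge}.

Wang, Huang and Jia \cite{wang} compared the last two methods. Their Theorem 5 says that
the estimates are identical for a linear effect, and that the control function method is
more efficient for a nonlinear effect. We take this as their main theorem, since it is
their reason for preferring the method on which their later extensions are built.

The closest earlier work is by Guo and Small \cite{guo}, who addressed a conjecture of
Imbens and Wooldridge \cite{imbens}. For a basis that contains the exposure itself, they
construct additional instruments by successive orthogonalization and prove that the
control function estimate equals 2SLS with the enlarged instrument set. They then check
that the new instruments are valid and relevant, and invoke White's result that adding
such instruments lowers the asymptotic variance \cite{white}. This is the simplest
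earlier argument known to us. The proof in \cite{wang} is deferred to supplementary
material that was not available to us.

This note has two parts. First, we prove the comparison by writing down the two least
squares criteria. No instruments are constructed and no efficiency theorem is quoted.
The only limit theorems used are the law of large numbers, the central limit theorem and
Slutsky's lemma. Second, we examine two points left implicit in \cite{wang}: which
nonlinear effects give a strict gain, and what happens if the instruments are sufficient
in number but fail to identify the effect. All proofs are in the Supplementary Note
below.

\section{Methods}
\subsection{Model setting}
We observe $n$ independent copies of $(Z,C,X,Y)$, consisting of $n_1$ IVs, $n_2$
covariates, an exposure and an outcome. The causal function is
$f=\sum_{j=1}^{K_1}\theta_jf_j$. The covariate effect is
$g=\sum_{j=1}^{K_2}\gamma_jg_j$, with each $g_j$ linear. Put
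\[
v=(1,Z^T,C^T)^T,\qquad
r=\big(1,f_1(X),\dots,f_{K_1}(X),g_1(C),\dots,g_{K_2}(C)\big)^T,
\]
and $B=(\beta_{Y0},\theta^T,\gamma^T)^T$. The model of \cite[Theorem 5]{wang} is
\begin{equation}\label{model}
X=v^T\beta+\delta_1,\qquad Y=r^TB+\delta_2,\qquad \delta_2=\rho\delta_1+e,
\end{equation}
where $v$, $\delta_1$ and $e$ are mutually independent. Indeed, in the causal graph of
\cite{wang} the pair $(\delta_1,\delta_2)$ depends only on the confounder and the noise
terms, which are independent of $(Z,C)$, and $\delta_1$ is assumed independent of $e$.
The errors have mean zero, after absorbing constants into the intercepts.

Throughout, $v$, $r$, $\delta_1$ and $e$ have finite second moments, $E(vv^T)$ is
invertible, and $\delta_1$ and $e$ have positive variance. Write
\[
\tau^2=\Var(e),\qquad \sigma^2=\Var(\delta_2)=\tau^2+\rho^2\Var(\delta_1)\ge\tau^2 .
\]
Let $p$ be the fitted value from the population linear regression of $r$ on $v$. Let $q$
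be the residual from the population linear regression of $r$ on $(v,X)$. Define
\[
A=E(pp^T),\qquad N=E(qq^T),\qquad S=A+N.
\]
The matrix $A$ measures the part of $r$ predicted by the IVs and covariates. The matrix
$N$ measures nonlinearity: $N=0$ exactly when every $f_j(X)$ is almost surely an affine
function of $(Z,C,X)$. The rows and columns of $N$ belonging to the intercept and the
$g_j$ are always zero.

\subsection{Two-stage prediction method and control function method}
\subsubsection{Estimation}
Let $V$ and $R$ have rows $v_i^T$ and $r_i^T$, and use bold letters for vectors of $n$
observations. Let $P$ be the orthogonal projection onto the columns of $V$. Let $Q$ be
the projection onto the orthogonal complement of the columns of $[V,\bX]$.

The two-stage prediction estimate $\hat B_{2SP}$ is obtained by regressing $\bY$ on
$PR$. (The intercept and the $g_j$ are unchanged by $P$.) The control function estimate
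$\hat B_{CF}$ is the coefficient of $R$ in the regression of $\bY$ on $R$ and
$\hat{\bd}_1=(I-P)\bX$.

The population second stage of two-stage prediction has regressor $p$, so it identifies
$B$ exactly when $A$ is invertible. This is the role of the counting hypothesis in
\cite{wang}, which for linear $g$ reads $K_1+K_2\le n_1+n_2$; the variance formula given
there contains $A^{-1}$. The count is necessary for invertibility but not sufficient, so
we treat singular $A$ separately in Theorem~\ref{singular}.

\subsubsection{Causal inference}
\begin{theorem}\label{main}
Assume model \eqref{model}.
\begin{enumerate}
\item[(a)] If $N=0$, and in particular if the effect is linear ($K_1=1$, $f_1(X)=X$),
the two methods give identical estimates of $B$ at every sample size.
\item[(b)] If $A$ is invertible, $\sqrt n(\hat B_{2SP}-B)$ and $\sqrt n(\hat B_{CF}-B)$
converge in distribution to centered normal laws with covariance matrices
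\[
\Sigma_{2SP}=\sigma^2A^{-1},\qquad \Sigma_{CF}=S^{-1}(\sigma^2A+\tau^2N)S^{-1}.
\]
Their difference is positive semidefinite:
\begin{equation}\label{gain}
\Sigma_{2SP}-\Sigma_{CF}
=S^{-1}\big\{(2\sigma^2-\tau^2)N+\sigma^2NA^{-1}N\big\}S^{-1}.
\end{equation}
\item[(c)] If also $N\ne0$, the control function method is strictly more efficient:
$c^T\Sigma_{CF}c<c^T\Sigma_{2SP}c$ for every nonzero $c$ in the column space of $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $c$ as in (c), $c^TB$ involves only the causal coefficients $\theta_j$. When
$K_1=1$, the asymptotic variance of $\hat\theta_1$ itself is therefore strictly smaller.
If no nontrivial linear combination of the $f_j(X)$ is affine in $(Z,C,X)$, the gain is
strict for every nonzero linear combination of the $\theta_j$.
\end{remark}

\begin{remark}
These covariance matrices agree with Theorems 3 and 4 of \cite{wang}. Section S4 checks
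this and adds the joint limit with $\hat\rho$. Neither theorem is used in our proof.
\end{remark}

\subsection{Nonlinearity and identifiability}
By Theorem~\ref{main}, the gain is strict if and only if $N\neq0$. This is the condition
that appears in \cite[equation (22)]{guo}. The next result derives it from nonlinearity
of the causal function.

\begin{theorem}\label{nonlinear}
Each of the following implies $N\ne0$.
\begin{enumerate}
\item[(i)] $\delta_1$ has no atoms, $f$ is almost surely differentiable at $X$, and the
marginal effect $f'(X)$ is not almost surely constant.
\item[(ii)] $\delta_1$ has a density that is positive on $\mathbb R$, and $f(X)$ is not
almost surely an affine function of $X$.
\end{enumerate}
If $Z$ and $C$ are independent scalars, the first requirement in (i) may be weakened to
``$X$ has no atoms''.
\end{theorem}

\begin{remark}
Case (i) allows discrete genotypes and bounded errors, with polynomial, trigonometric,
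exponential or spline bases. Case (ii) allows any measurable $f$. Some condition is
unavoidable: Section 3.2 gives a nonlinear effect for which the two estimates coincide,
so the word ``nonlinear'' in \cite[Theorem 5]{wang} must be read as excluding such
degenerate cases.
\end{remark}

When identification by two-stage prediction fails, the comparison is one of rates.

\begin{theorem}\label{singular}
Suppose $Aa=0$ for some $a\ne0$, and $\hat B_{2SP}$ is unique with probability tending
to one. Then $\sqrt n\,a^T(\hat B_{2SP}-B)$ is not bounded in probability. The normal
limit of $\hat B_{CF}$ in Theorem~\ref{main}(b) still holds whenever $S$ is invertible.
\end{theorem}

\section{Examples}
\subsection{Quadratic causal function}
Take the quadratic simulation design of \cite{wang}. The variables $Z$, $C$, $\delta_1$
and $e$ are independent centered normals with variances $1,1,2,1$, and
\[
X=1+\beta_ZZ+C+\delta_1,\qquad \rho=1,\qquad r=\big(1,(X/3)^2,C\big)^T.
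\]
Thus $\sigma^2=3$ and $\tau^2=1$. Let $s^2=\Var(X)=\beta_Z^2+3$, and let
$\pi=\beta_Z^2/s^2>0$ be the proportion of exposure variance explained by the IV. In the
decomposition
\[
X^2=1+s^2+2(X-1)+\{(X-1)^2-s^2\},
\]
the last term has variance $2s^4$ and is uncorrelated with $(Z,C,X)$. Hence the
$\theta_1$ diagonal entry of $N$ is $\nu=2s^4/81$, and that of $A^{-1}$ is $1/\alpha$
with $\alpha=4\beta_Z^2/81$. By Theorem~\ref{main}, the asymptotic variances of
$\hat\theta_1$ are $3/\alpha$ for two-stage prediction and
$(3\alpha+\nu)/(\alpha+\nu)^2$ for the control function method. Their ratio is
\[
\frac{3(1+\kappa)^2}{3+\kappa},\qquad \kappa=\frac{\nu}{\alpha}=\frac{3}{2\pi(1-\pi)},
\]
which is about $22$, $48$ and $452$ at $\pi=25\%$, $10\%$ and $1\%$.

If the intercept of $X$ is changed to $0$, then $X^2$ is uncorrelated with $Z$ and $C$.
The counting hypothesis still holds, but $A$ is singular while $S$ is invertible. This
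is the situation of Theorem~\ref{singular}.

\subsection{A nonlinear effect with no gain}
Let $Z$ be Bernoulli$(1/2)$, omit covariates, and let $X=Z+\delta_1$ with $\delta_1$
continuously distributed and $|\delta_1|<1/4$. Take $K_1=1$ and a smooth $f_1$ equal to
$x$ for $x\le1/4$ and to $x+1$ for $x\ge3/4$. Then $f_1(X)=X+Z$, which is not affine in
$X$. Since $p=(1,2Z)^T$, the matrix $A$ is invertible. Nevertheless $N=0$, and the two
estimates are identical. All the curvature of $f_1$ lies in a gap in the support of $X$.

\section{Discussion}
Several ingredients of the proof are due to others. Profiling out a regressor goes back
to Frisch and Waugh \cite{frisch}, and the equivalence in the linear case is classical
\cite{wooldridge}. Guo and Small \cite[Sections 3.1--3.2]{guo} already partial out the
first-stage residual and split the remaining space into two orthogonal parts. Criteria
formed from sums of projected residual norms are familiar from $k$-class estimation and
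anchor regression \cite{anchor}.

The simplification comes from applying this split to the criterion and using the exact
identity $Q\bd_1=0$. This removes the construction of instruments, the proof of
equivalence with an enlarged 2SLS problem, and the appeal to White's theorem. It also
removes the need for a separate correction for the estimated residual, and the
requirement that $X$ belong to the basis.

The same identity accounts for a term that the enlarged 2SLS formula misses. Treating
the added instruments as known, as in \cite[Remark 4]{guo}, gives the covariance
$\sigma^2S^{-1}$. However, these instruments are estimated in a way that makes them
exactly orthogonal to $\bd_1$, and Theorem~\ref{main} gives
\[
\Sigma_{CF}=\sigma^2S^{-1}-\rho^2\Var(\delta_1)\,S^{-1}NS^{-1}.
\]
Under model \eqref{model}, the 2SLS formula is thus conservative. The efficiency ranking
of \cite{guo} is unaffected.

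Our results rely on the independence assumptions in \eqref{model}. If these fail, the
control function estimate can be inconsistent while 2SLS remains consistent \cite{guo}.
We have not considered the pleiotropic, penalized spline or binary outcome extensions of
\cite{wang}.

\section{Conclusion}
The control function method adds one sum of squares to the two-stage prediction
criterion. For a linear effect this changes nothing. When $N\neq0$, it lowers the
asymptotic covariance by exactly \eqref{gain}.

\section*{Supplementary Note}
\subsection*{S1\quad Proof of Theorem~\ref{main}}

\paragraph{Step 1: the two criteria.}
Since $\|\bY-PRb\|^2=\|P(\bY-Rb)\|^2+\|(I-P)\bY\|^2$,
\begin{equation}\label{c1}
\hat B_{2SP}\ \text{ minimizes }\ \|P(\bY-Rb)\|^2 .
\end{equation}
The space $\mathbb R^n$ is the orthogonal sum of the range of $P$, the span of
$\hat{\bd}_1$, and the range of $Q$. Minimizing over the coefficient of $\hat{\bd}_1$
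deletes the middle component of $\bY-Rb$. Therefore
\begin{equation}\label{c2}
\hat B_{CF}\ \text{ minimizes }\ \|P(\bY-Rb)\|^2+\|Q(\bY-Rb)\|^2 .
\end{equation}
If $N=0$, the columns of $R$ lie almost surely in the span of $[V,\bX]$, so $QR=0$. The
second term in \eqref{c2} then does not depend on $b$, and the two criteria have the
same minimizers. This proves (a).

\paragraph{Step 2: the two limits.}
Because $\bd_1=\bX-V\beta$, we have $Q\bd_1=0$, and hence $Q\bd_2=Q\be$. The normal
equations for \eqref{c1} and \eqref{c2} are therefore
\begin{equation}\label{normal}
\begin{aligned}
R^TPR\,(\hat B_{2SP}-B)&=R^TP\bd_2,\\
(R^TPR+R^TQR)(\hat B_{CF}-B)&=R^TP\bd_2+R^TQ\be .
\end{aligned}
\end{equation}
Let $T=[V,\bd_1]$, which has the same column space as $[V,\bX]$. Write $PR=V\hat\Pi$ and
$QR=R-T\hat\Gamma$. By the law of large numbers, the least squares coefficients
$\hat\Pi$ and $\hat\Gamma$ converge to the population coefficients defining $p$ and $q$,
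and
\[
R^TPR/n\xrightarrow{p}A,\qquad R^TQR/n\xrightarrow{p}N .
\]
The vectors $V^T\bd_2$ and $T^T\be$ are sums of independent, identically distributed,
centered terms with finite variance, so they are $O_p(\sqrt n)$. Replacing $\hat\Pi$ and
$\hat\Gamma$ by their limits thus gives
\[
R^TP\bd_2=\sum_i p_i\delta_{2i}+o_p(\sqrt n),\qquad
R^TQ\be=\sum_i q_ie_i+o_p(\sqrt n).
\]
Now $\delta_2$ is independent of $p$, and $e$ is independent of $(p,q,\delta_1)$. So
$p\delta_2$ and $qe$ are centered, with covariances $\sigma^2A$ and $\tau^2N$. They are
uncorrelated, because $E(pq^T)=0$ and
\[
E(pq^T\delta_2e)=\rho\,E(pq^T\delta_1)E(e)+\tau^2E(pq^T)=0 .
\]
If $A$ is invertible, so is $S=A+N$. The central limit theorem and Slutsky's lemma,
applied to \eqref{normal}, give the two limits in (b).

\paragraph{Step 3: the difference.}
Expanding $SA^{-1}S=A+2N+NA^{-1}N$ yields
\[
S(\Sigma_{2SP}-\Sigma_{CF})S=(2\sigma^2-\tau^2)N+\sigma^2NA^{-1}N .
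\]
This is \eqref{gain}, and both terms are positive semidefinite since
$\sigma^2\ge\tau^2$. The quadratic form of \eqref{gain} vanishes at $c$ only if
$NS^{-1}c=0$. For $c=Nb\ne0$ this is impossible, because
$b^TNS^{-1}c=c^TS^{-1}c>0$. This proves (b) and (c). \qed

\subsection*{S2\quad Proof of Theorem~\ref{nonlinear}}
Suppose $N=0$. Then there are a scalar $\lambda$ and a vector $b$ such that
$\psi(x)=f(x)-\lambda x$ satisfies $\psi(X)=b^Tv$ almost surely. By independence and
Fubini's theorem, for almost every value $v_0$ of $v$,
\begin{equation}\label{level}
\psi(v_0^T\beta+\delta_1)=b^Tv_0\quad\text{almost surely.}
\end{equation}

In case (i), the level set $\{x:\psi(x)=b^Tv_0\}$ has at most countably many isolated
points, and $v_0^T\beta+\delta_1$ almost surely avoids them. At any other point of the
level set, the derivative of $\psi$ is zero if it exists. Hence $f'(X)=\lambda$ almost
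surely, a contradiction.

In case (ii), \eqref{level} for a single $v_0$ shows that $\psi$ is constant Lebesgue
almost everywhere. Since $X$ has a density, $f(X)$ is almost surely affine in $X$, again
a contradiction.

Finally, let $Z$ and $C$ be independent scalars and let $X$ have no atoms. Up to a
constant, $X$ is the sum of the independent terms $\beta_ZZ$, $\beta_CC$ and $\delta_1$,
so one of these terms has no atoms. Use \eqref{model} to express the corresponding
variable through $X$ and the other two variables. If $N=0$, then $f(X)-\lambda X$ is a
function of those other two, for some $\lambda$. Conditioning on them, the argument for
(i) applies unchanged. \qed

\subsection*{S3\quad Proof of Theorem~\ref{singular}}
Step 2 of Section S1 uses only the invertibility of $S$ for $\hat B_{CF}$, which proves
the last assertion.

For the first, work on the event that $G=R^TPR$ is invertible, whose probability tends
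to one. By \eqref{normal},
\[
a^T(\hat B_{2SP}-B)=u^T(\rho\bd_1+\be),\qquad u=PRG^{-1}a .
\]
By the Cauchy--Schwarz inequality, $\|u\|^2=a^TG^{-1}a\ge\|a\|^4/(a^TGa)$. Since
$a^TGa/n\xrightarrow{p}a^TAa=0$, we get $n\|u\|^2\xrightarrow{p}\infty$. If
$\sqrt n\,a^T(\hat B_{2SP}-B)$ were bounded in probability, then
$L_n=u^T(\rho\bd_1+\be)/\|u\|$ would tend to zero in probability.

The second-order expansion of the characteristic function of $e$ gives $t_0>0$ such that
$|E\exp(\mathrm{i}te)|\le\exp(-\tau^2t^2/4)$ for $|t|\le t_0$. The vectors $u$ and
$\bd_1$ are functions of $(V,\bX)$, which is independent of $\be$. Hence
\[
\big|E\{\exp(\mathrm{i}t_0L_n)\mid V,\bX\}\big|
\le\prod_j\exp\Big(-\frac{\tau^2t_0^2u_j^2}{4\|u\|^2}\Big)
=\exp(-\tau^2t_0^2/4)<1 .
\]
So $L_n$ cannot tend to zero in probability. \qed

\subsection*{S4\quad Agreement with the variance formulas of \cite{wang}}
The sandwich formula in \cite[Theorem 3]{wang} is
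$A^{-1}\Var(p\delta_2)A^{-1}=\sigma^2A^{-1}$.

For the control function method, assume $S$ is invertible. Put $W=[R,\hat{\bd}_1]$,
$w=(r^T,\delta_1)^T$ and $M=E(ww^T)$. The residual of $r$ on $\delta_1$ is $p+q$, so the
Schur complement of $\Var(\delta_1)$ in $M$ is $S$. Thus $M$ is invertible, and the $B$
block of $M^{-1}$ is $S^{-1}$.

We have $\bd_1-\hat{\bd}_1=P\bd_1$, and $\|P\bd_1\|$ and $\|P\be\|$ are $O_p(1)$. It
follows that $W^TW/n\xrightarrow{p}M$. The second-stage error is $\be+\rho P\bd_1$, and
$PW=[PR,0]$. As in Step 2,
\[
W^T(\be+\rho P\bd_1)
=\sum_i\big\{w_ie_i+\rho\,(p_i^T,0)^T\delta_{1i}\big\}+o_p(\sqrt n).
\]
The two terms in braces are centered and uncorrelated. Therefore the scaled error of
$(\hat B_{CF},\hat\rho)$ is asymptotically centered normal with covariance
\[
M^{-1}\big\{\tau^2M+(\sigma^2-\tau^2)\operatorname{diag}(A,0)\big\}M^{-1}.
\]
The middle factor is the limit of $W^TDW/n$ for $D=\tau^2I+\rho^2\Var(\delta_1)P$, which
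is the matrix $D$ of \cite[Theorem 4]{wang}. The $B$ block of this covariance is
$\tau^2S^{-1}+(\sigma^2-\tau^2)S^{-1}AS^{-1}=\Sigma_{CF}$. \qed

\end{document}
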